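# Optimal classical shadow estimation of unitary dynamics at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadow of an unknown $d$-dimensional unitary predicts expectation values after one time step. For observables of constant effective size and error $\varepsilon$, its query cost is known to be of order $\mathsf K(d,\varepsilon)=\min\{d\varepsilon^{-2},d^{3/2}\varepsilon^{-1}\}$. We ask for a shadow of a whole $T$-step evolution, in which the time interval is also chosen after the data are taken. If all steps are the same unitary, we show that the query complexity is $\Theta(T\,\mathsf K(d,\varepsilon))$, so the entire trajectory costs no more than its last instant. If the steps differ and can only be run forward, it is $\Theta(T\,\mathsf K(d,\varepsilon/\log T))$ for all $T\le 2^d$. Thus driving costs a factor $\log^2T$ at moderate precision and $\log T$ at the Heisenberg limit. Inverse queries, which do not help for one step, reduce the first factor but not the second. As an application, the continuous trajectory of any Hamiltonian can be recorded in a total evolution time independent of its norm.

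## 1 Introduction

Classical shadows let an experimenter collect data first and decide later what to predict [HKP20]. For an unknown unitary $U$, the quantities to be predicted are $\mathrm{tr}[OU\rho U^\dagger]$, and the task is called classical shadow estimation of unitary channels (CSEU) [KTCT23, LLC24, LYZZ25]. He, Li, Scully, Zhou, and Yang [HLS+26] determined its query complexity for observables of constant effective size. It is of order

$$\mathsf K(d,\varepsilon):=\min\Big\{\frac d{\varepsilon^2},\ \frac{d^{3/2}}{\varepsilon}\Big\},$$

well below the cost $\Theta(d^2/\varepsilon)$ of tomography [HKOT23, HLY26].

CSEU postpones the choice of the state and the observable, but the evolution time is fixed in advance. Most questions about dynamics concern many times, and the interesting ones are rarely known beforehand. This leads to our question: *what does a shadow cost if the time is part of the request?*

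The direct approaches are inefficient either in the number of steps $T$ or in the dimension. A separate shadow for every time costs $T^2\mathsf K(d,\varepsilon)$ queries. Tomography is linear in $T$, but quadratic in $d$. Tian et al. [TJZ+26] predict later times by classically composing one-step process shadows. To our knowledge, the optimal query complexity has not been studied.

We determine it in $d$, $\varepsilon$, and $T$, and find that it depends on time-translation symmetry. For an *autonomous* evolution, which repeats one gate, all intermediate times come for free. For a *driven* evolution, with $T$ unrelated gates, each gate costs as much as a one-step shadow at the finer precision $\varepsilon/\log T$.

Our protocols record noisy images of a few random vectors at selected times, which we call checkpoints. The autonomous protocol needs only $O(\sqrt T)$ of them. The driven protocol takes all its checkpoints in one coherent experiment, so that overlapping time intervals share queries. The driven lower bound uses a discrete Hilbert transform to show that any shadow of the evolution resolves a typical gate $\log T$ times more finely than it appears to. An uncertainty relation for forward-only queries then gives the cost of this resolution.

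## 2 Optimal classical shadow estimation of unitary dynamics

Asymptotic notation hides universal constants, and $d\ge2$ throughout. For an observable $O$, put $O_0=O-\mathrm{tr}(O)I/d$. As in [HLS+26], for $1\le \mathscr B\le d$ let $\mathsf{Obs}(\mathscr B)$ consist of the Hermitian $O$ with $\|O\|_\infty=1$ and $\mathrm{tr}(O_0^2)\le\mathscr B$.

**Problem 2.1 (Shadows of dynamics).** Let $U_1,\dots,U_T\in\mathsf U(d)$ be unknown, and write $U_{t,s}=U_t\cdots U_{s+1}$. Query these gates and output classical data $\mathsf{CS}$. A fixed prediction function $f$ must satisfy

$$\Pr\Big[\big|f(\mathsf{CS},s,t,\rho,O)-\mathrm{tr}[O\,U_{t,s}\,\rho\,U_{t,s}^\dagger]\big|\le\varepsilon\Big]\ge\frac23$$

for all $0\le s\le t\le T$, all states $\rho$, and all $O\in\mathsf{Obs}(\mathscr B)$. The problem is *autonomous* under the promise $U_1=\dots=U_T=U$, and *driven* without it.

A protocol may use any quantum memory, known operations, and intermediate measurements. Each query applies one gate, whose index is classical and may depend on earlier outcomes. We count the worst-case total number of queries. A *forward-only* protocol may use $U_t$ and controlled-$U_t$. A *reversible* protocol may also use their inverses.

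**Remark 2.2 (Many requests).** Medians over $O(\log(M/\eta))$ independent runs answer $M$ requests with total failure probability $\eta$.

Table 1 lists what earlier results give. The first row applies [HLS+26] to every distinct propagator. The second applies [HKOT23] to $U$, or to every dyadic block of gates.

| | Autonomous | Driven, forward-only |
|---|---|---|
| Separate shadows | $O(T^2\,\mathsf K(d,\varepsilon))$ | $O(T^3\,\mathsf K(d,\varepsilon))$ |
| Tomography | $O(Td^2/\varepsilon)$ | $\widetilde O(Td^2/\varepsilon)$ |
| **This work** | $\Theta(T\,\mathsf K(d,\varepsilon))$ | $\Theta(T\,\mathsf K(d,\varepsilon/\log T))$ |

*Table 1: Query complexity of Problem 2.1 for $\mathscr B=O(1)$.*

Set $\varepsilon_{\mathscr B}:=(\varepsilon^{-2}+\sqrt{\mathscr B}\,\varepsilon^{-1})^{-1/2}$. In this notation, the one-step upper bound of [HLS+26] is $O(\mathsf K(d,\varepsilon_{\mathscr B}))$.

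**Theorem 2.3 (Upper bounds).** *Let $0<\varepsilon<1$. Using uncontrolled forward queries,*

1. *the autonomous problem can be solved with $O(T\,\mathsf K(d,\varepsilon_{\mathscr B}))$ queries, for every $T\ge1$;*
2. *the driven problem can be solved with $O(T\,\mathsf K(d,\varepsilon_{\mathscr B}/\log T))$ queries, for $3\le T\le2^d$.*

**Theorem 2.4 (Lower bounds).** *There are constants $d_0,\varepsilon_0>0$ such that, for $d\ge d_0$, $\varepsilon\le\varepsilon_0$, and $\mathscr B=1$,*

1. *every reversible protocol for the autonomous problem makes $\Omega(T\,\mathsf K(d,\varepsilon))$ queries, even if only the interval $(s,t)=(0,T)$ is requested;*
2. *for $3\le T\le 2^d$, every forward-only protocol for the driven problem makes $\Omega(T\,\mathsf K(d,\varepsilon/\log T))$ queries, even if only intervals with $s=0$ are requested.*

The bounds match whenever $\mathscr B=O(\varepsilon^{-2})$. Written out, the driven complexity is

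$$\Theta\Big(\min\Big\{\frac{d\,T\log^2T}{\varepsilon^2},\ \frac{d^{3/2}\,T\log T}{\varepsilon}\Big\}\Big).$$

The assumption $T\le2^d$ allows evolutions that are doubly exponentially long in the number of qubits.

Inverse queries are known to speed up some estimation tasks [TW25, WCC26], but they do not speed up CSEU [HLS+26]. For driven dynamics the answer depends on the precision.

**Theorem 2.5 (Time reversal).** *Let $d\ge d_0$ and $3\le T\le2^d$. For reversible protocols, the driven problem*

1. *still requires $\Omega(d^{3/2}T\log T/\varepsilon)$ queries if $\varepsilon\le c_0/\sqrt d$, for a constant $c_0>0$;*
2. *can be solved with $O(d\,T\log^{3/2}T/\varepsilon_{\mathscr B}^2)$ queries.*

For $\mathscr B=O(1)$ and $\log T/\sqrt d\le\varepsilon\le\varepsilon_0$, inverses therefore save a factor $\Omega(\sqrt{\log T})$.

## 3 Applications

Let $H$ be an unknown Hamiltonian with a known bound $\|H\|_\infty\le E$, accessed through $e^{-iHt}$ for $t\ge0$. The cost is the total evolution time.

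### 3.1 Continuous-time dynamics

Expectation values can oscillate on the time scale $1/E$, so one might expect the cost of recording them to grow with $E$. It does not.

**Corollary 3.1.** *Total evolution time $O(t_{\max}\mathsf K(d,\varepsilon_{\mathscr B}))$ suffices for a shadow that predicts $\mathrm{tr}[Oe^{-iHt}\rho e^{iHt}]$ within $\varepsilon$, with probability $2/3$, for each real $t\in[0,t_{\max}]$, each state $\rho$, and each $O\in\mathsf{Obs}(\mathscr B)$.*

*Proof.* The target is $2E$-Lipschitz in $t$. Apply Theorem 2.3(1) with accuracy $\varepsilon/2$, $T=\lceil4Et_{\max}/\varepsilon\rceil$, and $U=e^{-iHt_{\max}/T}$, and round $t$ to the grid. ∎

### 3.2 Spectral properties

**Corollary 3.2.** *With controlled evolution, total time $O(t_{\max}\mathsf K(d,\varepsilon))$ suffices for a shadow that predicts $\langle\phi|g(H)|\psi\rangle$ within $\varepsilon$, with probability $2/3$. Here $\phi,\psi$ are any unit vectors and $g(x)=\int e^{-ixt}\,d\mu(t)$, where $\mu$ is any complex measure on $[-t_{\max},t_{\max}]$ of total variation at most $1$.*

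*Proof.* Use the same grid. Controlled queries remove the phases in Lemma 4.2 below. For the ideal checkpoints, Lemma 4.3 then estimates each $\langle\phi|U^t|\psi\rangle$ with root-mean-square error at most $\varepsilon/10$, taking adjoints for negative $t$. Integrate against $\mu$ and apply the inequalities of Minkowski and Chebyshev. ∎

For example, take $g(x)=\mathrm{sinc}^2((x-x_0)t_{\max}/2)$. One dataset then gives the weight of any state near any energy $x_0$, at resolution $1/t_{\max}$.

## 4 Technical overview

### 4.1 Establishing the upper bounds

Li, Yi, Zhou, and Zhu [LYZZ25] build one-step shadows from random inputs and estimates of their images. They combine independent estimates quadratically, following [GPS24]. We use a Gaussian form of this idea, in which each estimate can serve as the input for a later one.

#### 4.1.1 From unitary queries to checkpoints

**Definition 4.1 (Gaussian tree).** Take a finite tree with root $o$ and parent map $p$. Give each $a\ne o$ a variance $v_a>0$, with sum at most $1$ along every path from the root. The *Gaussian tree of width $w$* is

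$$X_o=G_o,\qquad X_a=X_{p(a)}+\sqrt{v_a}\,G_a,$$

where the $G_a$ are independent $d\times w$ matrices of independent standard complex Gaussians.

A *cut* is a nonempty set $S$ of non-root vertices that contains the children of all its members. Its *boundary* is $\partial S=\{a\in S:p(a)\notin S\}$, and its *load* is $dw\sum_{a\in\partial S}1/v_a$.

**Lemma 4.2 (Sampling checkpoints).** *Let $S_1,\dots,S_q$ be cuts such that, for $i<j$, either $S_j\subseteq S_i$ or $S_j\cap S_i=\emptyset$. Let $\Lambda_j$ be an upper bound on the load of $S_j$, with $\Lambda_i=\Lambda_j$ whenever $\partial S_i$ meets $\partial S_j$. Let $\gamma_j\ge1$.*

*Given unknown $W_1,\dots,W_q\in\mathsf U(d)$, let $V_a$ be the product of the $W_j$ with $a\in S_j$, with larger indices on the left. There is a protocol that makes at most*

$$35\,\gamma_j\min\{\Lambda_j,\ d\sqrt{\Lambda_j}\}$$

*uncontrolled forward queries to each $W_j$, and whose output is within total variation distance $(3\sum_je^{-\gamma_jd})^{1/2}$ of the checkpoints*

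$$Y_a=e^{i\phi_a}V_aX_a .$$

*The phases $\phi_a$ are independent of $(X_a)$. With controlled queries they can be taken to be zero.*

The proof is in Appendix B. The square root applies to the *total* load of a cut. This is the gain from handling overlapping edges in one coherent experiment.

#### 4.1.2 From checkpoints to predictions

Let $w=2r$ and fix vertices $a,b$. Let $c_{ab}\in[1,2]$ be $1$ plus the total variance on the common part of their paths from the root. Write $x_k,y_k$ for the columns of $Y_a,Y_b$, and put

$$\widehat V=\frac1{rc_{ab}}\sum_{k\le r}y_kx_k^\dagger,\qquad \widehat V'=\frac1{rc_{ab}}\sum_{k>r}y_kx_k^\dagger .$$

**Lemma 4.3.** *Condition on the phases and let $V=e^{i(\phi_b-\phi_a)}V_bV_a^\dagger$. For a unit vector $\psi$, the vector $\widehat V\psi$ has mean $V\psi$ and covariance at most $(4/r)I$. The estimator*

$$\mathrm{Re}\,\mathrm{tr}[O_0\widehat V\rho\widehat V'^\dagger]+\mathrm{tr}(O)/d$$

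*of $\mathrm{tr}[OV\rho V^\dagger]$ has mean squared error at most $32/r+16\mathscr B/r^2$.*

*Proof.* The pairs $(x_k,y_k)$ are independent circular Gaussians with

$$\mathbb E\,xx^\dagger=c_{aa}I,\qquad \mathbb E\,yy^\dagger=c_{bb}I,\qquad \mathbb E\,yx^\dagger=c_{ab}V.$$

By Wick's formula, $yx^\dagger\psi$ has covariance $c_{aa}c_{bb}I$. This gives the first claim.

For $\rho=\psi\psi^\dagger$, let $\xi=(\widehat V-V)\psi$ and $\xi'=(\widehat V'-V)\psi$. The error is the real part of

$$\langle\xi',O_0V\psi\rangle+\langle V\psi,O_0\xi\rangle+\langle\xi',O_0\xi\rangle .$$

These three terms are uncorrelated. Since $\|O_0\|_\infty\le2$, their second moments are at most $16/r$, $16/r$, and $16\mathscr B/r^2$. Mixed states follow by convexity. ∎

We take $r=\lceil640/\varepsilon_{\mathscr B}^2\rceil$. The estimator then errs by more than $\varepsilon$ with probability at most $1/10$. The target does not depend on the phases.

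#### 4.1.3 Choosing the trees

*Proof of Theorem 2.3(1).* In an autonomous evolution only time differences matter, so it suffices that each lag be a difference of two checkpoint times. We split base-$4$ digits, as in the Moser–de Bruijn decomposition of the integers [dB64].

Let $J$ be least with $4^J>T$. Take two complete binary trees of depth $J$ with a common root. Label the depth-$j$ vertices of the first by $\{0,1\}^j$, and those of the second by $\{1,3\}^j$. The vertex $a=(a_1,\dots,a_j)$ has time $t_a=\sum_{i\le j}a_i4^{J-i}$. Since

$$\{1,3\}-\{0,1\}=\{0,1,2,3\},$$

every integer in $[0,4^J)$ equals $t_b-t_a$ for a leaf $a$ of the first tree and a leaf $b$ of the second.

A vertex at depth $j$ gets variance $v_j=\frac12(2/3)^j$. Its subtree is a cut, to which we assign the gate $U^{a_j4^{J-j}}$, the load $dw/v_j$, and $\gamma=j+4$. List these cuts by increasing depth. Then $V_a=U^{t_a}$, and the sampling error in Lemma 4.2 is below $1/10$. Lemma 4.3 answers every request with probability at least $4/5$.

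The number of queries to $U$ is at most

$$35\min\{dw,d\sqrt{dw}\}\sum_{j\ge1}2^{j+1}\cdot3\cdot4^{J-j}\,\frac{j+4}{v_j}
=O\big(T\,\mathsf K(d,\varepsilon_{\mathscr B})\big)\sum_{j\ge1}(j+4)\Big(\frac34\Big)^j .$$

The series converges. ∎

*Proof of Theorem 2.3(2).* We now put a checkpoint at every time, using the dyadic tree familiar from private continual counting [DNPR10, CSS11]. The vertices are $0,\dots,T$, and $p(a)$ is obtained by clearing the lowest nonzero binary digit of $a$.

Let $h=\lceil\log_2(T+1)\rceil$. The tree has depth at most $h$, so we may set $v_a=1/h$. The sets $S_s=\{s,\dots,T\}$, for $1\le s\le T$, are nested cuts. Their boundaries have at most $h$ elements, because the intervals $(p(a),a]$ are dyadic.

Apply Lemma 4.2 with $W_s=U_s$, $\Lambda_s=dwh^2$, and $\gamma_s=4$. Then $V_a=U_{a,0}$, and the sampling error is below $1/10$ because $T\le2^d$. Each gate is queried

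$$O\big(\min\{dwh^2,\ d^{3/2}\sqrt w\,h\}\big)=O\big(\mathsf K(d,\varepsilon_{\mathscr B}/\log T)\big)$$

times. Lemma 4.3 with $a=s$ and $b=t$ gives the prediction. ∎

### 4.2 Establishing the lower bounds

The autonomous bound follows by taking $T$-th roots of the hard instances of [HLS+26]. The driven bound needs a different argument.

Its mechanism is visible for scalar gates $e^{i\theta_s}$. Suppose a protocol estimates each sum $\theta_1+\dots+\theta_t$ with error $e_t$. An observer who is told every gate except the $s$-th can compute $e_t$ for $t<s$, and $\theta_s+e_t$ for $t\ge s$. Adding these numbers with weights

$$k_{st}=\frac1{t-s+1/2}$$

gives about $\theta_s\log T+\sum_tk_{st}e_t$. The matrix $(k_{st})$ has norm at most $\pi$. However the errors are correlated, a typical $\theta_s$ is therefore determined $\log T$ times more accurately than the sums. Hilbert-type kernels play a related role in the lower bound for ordered search [HNS02].

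Appendix C extends this to matrices in three steps:

1. We bound how sharply $n$ queries can localize one gate (Lemma C.1).
2. We apply the Hilbert transform in the frame that moves with the evolution. This bounds the cost of producing matrix estimates of all propagators (Proposition C.3).
3. We turn an arbitrary prediction function into such estimates (Lemmas C.4 and C.5).

## 5 Discussion and outlook

**Stronger access.** At moderate precision, the reversible complexity of the driven problem remains open. Our results place it between $dT/\varepsilon^2$ and $dT\log^{3/2}T/\varepsilon^2$ for $\mathscr B=O(1)$. Our driven lower bounds also do not cover an oracle that applies different gates in superposition at unit cost.

**Other regimes and resources.** We have not determined the driven complexity for $T>2^d$, and our lower bounds do not depend on $\mathscr B$. We count only queries. The protocols use Schur transforms and a large coherent memory, and we have not optimized their gate complexity.

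## References

- [BK08] A. Borodin and J. Kuan. Asymptotics of Plancherel measures for the infinite-dimensional unitary group. *Adv. Math.* 219, 2008.
- [CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14, 2011.
- [dB64] N. G. de Bruijn. Some direct decompositions of the set of integers. *Math. Comp.* 18, 1964.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- [GPS24] D. Grier, H. Pashayan, and L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* 8:1373, 2024.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- [GW09] R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.
- [HKOT23] J. Haah, R. Kothari, R. O'Donnell, and E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.
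- [HKP20] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 2020.
- [HLS+26] E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.
- [HLY26] E. He, Z. Li, and Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.
- [HNS02] P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica* 34, 2002.
- [Jor05] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95:050501, 2005.
- [KLY15] S. Kimmel, G. H. Low, and T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92:062315, 2015.
- [KTCT23] J. Kunjummen, M. Tran, D. Carney, and J. Taylor. Shadow process tomography of quantum channels. *Phys. Rev. A* 107:042403, 2023.
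- [LLC24] R. Levy, D. Luo, and B. Clark. Classical shadows for quantum process tomography on near-term quantum computers. *Phys. Rev. Research* 6:013029, 2024.
- [LYZZ25] Z. Li, C. Yi, Y. Zhou, and H. Zhu. Nearly query-optimal classical shadow estimation of unitary channels. *PRX Quantum* 6:030366, 2025.
- [Mol07] A. Molev. *Yangians and Classical Lie Algebras*. AMS, 2007.
- [MSM19] J. Miyazaki, A. Soeda, and M. Murao. Complex conjugation supermap of unitary quantum maps and its universal implementation protocol. *Phys. Rev. Research* 1:013007, 2019.
- [OV96] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Math.* 2, 1996.
- [TJZ+26] T.-C. Tian, D.-T. Jiang, W.-M. Zhu, W.-Y. Liao, H.-W. Li, and H.-L. Huang. Shadow engineering of quantum processes. arXiv:2606.12035.
- [TW25] E. Tang and J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.
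- [vACGN23] J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023.
- [WCC26] E. Wang, J. Carolan, and A. Childs. On state distinguishing without inverse queries. arXiv:2610.05389.

## A Preliminaries

We write $e_i$ for basis vectors, $e_{ij}$ for matrix units, and $W^*$ for the entrywise conjugate of $W$.

**Representations** [GW09]. Irreducible representations $\pi_\lambda$ of $\mathsf U(d)$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_d$, and $|\lambda|=\sum_i\lambda_i$. If $L$ is an integer with $\lambda_d\ge-L$, then $\pi_\lambda\otimes\det^L$ is a subrepresentation of $(\mathbb C^d)^{\otimes(|\lambda|+dL)}$.

**Hilbert's inequality.** The matrix $(k_{st})$ is a section of a Toeplitz operator. Its symbol is

$$\sum_{j\in\mathbb Z}\frac{e^{ij\vartheta}}{j+1/2}=i\pi e^{-i\vartheta/2},\qquad 0<\vartheta<2\pi .$$

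Hence, for any matrices $M_t$,

$$\sum_s\Big\|\sum_tk_{st}M_t\Big\|_F^2\le\pi^2\sum_t\|M_t\|_F^2.\tag{1}$$

**Posteriors.** Let $\mathcal P_n$ be the functions on $\mathsf U(D)$ given by polynomials of degree at most $n$ in the entries of $W$ and $W^*$. Let $\mathcal P_n^+$ be those involving only $W$. Both carry the Haar inner product.

**Fact A.1.** *Run a protocol on independent Haar-random gates $W_1,\dots,W_T$. Its transcript can be refined so that the following holds. Given a transcript with $n_s$ queries to gate $s$, and given all the other gates, $W_s$ has Haar density $|P|^2$ for some $P\in\mathcal P_{n_s}$. For a forward-only protocol, $P\in\mathcal P_{n_s}^+$.*

*Proof.* Record all private randomness, all Kraus indices, and the result of a final basis measurement of the memory. The likelihood of this transcript is the squared modulus of one amplitude. Each query to gate $s$ raises the degree of that amplitude in $W_s$ by at most one, and only inverse queries introduce $W_s^*$. Apply Bayes' rule. ∎

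## B Proof of Lemma 4.2

**The probe state.** Put $\theta_j=\min\{1,d/\sqrt{\Lambda_j}\}$. Let $\theta_a=\theta_j$ if $a\in\partial S_j$, and $\theta_a=0$ if $a$ lies in no boundary. This is consistent by assumption.

Give each vertex a register $L^2(\mathbb C^{d\times w})$. Such registers can be truncated to finite dimension with arbitrarily small error and no extra queries. Define

$$\kappa_a(y|x)=(\pi v_a)^{-dw/2}\exp\Big(-\frac{\|y-x\|_F^2}{2v_a}+\frac{i\theta_a}{v_a}\,\mathrm{Im}\,\mathrm{tr}(y^\dagger x)\Big),$$

$$\Phi(z)=\pi^{-dw/2}e^{-\|z_o\|_F^2/2}\prod_{a\ne o}\kappa_a(z_a|z_{p(a)}).$$

Then $|\Phi|^2$ is the density of the Gaussian tree.

Let $\varpi_j(W)$ be the unitary that maps $|z_a\rangle$ to $|Wz_a\rangle$ for every $a\in S_j$. A position measurement of $\varpi_q(W_q)\cdots\varpi_1(W_1)\Phi$ would return $(V_aX_a)_a$. We show that $\Phi$ is concentrated on irreducible components of $\varpi_j$ that few queries can implement.

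**The distribution of weights.** Fix a cut and drop the index $j$. Let $u_\pm=(1\pm\theta)/2$. We use the Gaussian integral

$$(\pi v)^{-dw}\int e^{\mathrm{tr}(-y^\dagger y+y^\dagger A+B^\dagger y)/v}\,dy=e^{\mathrm{tr}(B^\dagger A)/v},$$

with $A=u_-x+u_+Wx$ and $B=u_+x+u_-Wx$. For $a\in\partial S$ it gives

$$\int\overline{\kappa_a(y|x)}\,\kappa_a(y|Wx)\,dy=\exp\frac{u_+^2\,\mathrm{tr}[x^\dagger(W-I)x]+u_-^2\,\mathrm{tr}[x^\dagger(W^\dagger-I)x]}{v_a}.$$

Each kernel is invariant under rotating both arguments. Integrating out $S$ from the leaves upward therefore yields

$$\langle\Phi,\varpi(W)\Phi\rangle=\mathbb E\exp\big(u_+^2\,\mathrm{tr}[M(W-I)]+u_-^2\,\mathrm{tr}[M(W^\dagger-I)]\big),\tag{2}$$

where $M=\sum_{a\in\partial S}X_{p(a)}X_{p(a)}^\dagger/v_a$. (For a fixed scalar $M$, this is a two-sided Plancherel character [BK08].)

The law of $M$ is conjugation invariant, so (2) is a class function. It thus equals $\sum_\lambda q_\lambda\,\mathrm{tr}\,\pi_\lambda(W)/\dim\pi_\lambda$, where $q_\lambda$ is the squared norm of the $\lambda$-component of $\Phi$.

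Draw $\lambda$ from $(q_\lambda)$, and then a uniform weight $\mu\in\mathbb Z^d$ of $\pi_\lambda$, counted with multiplicity. Restricting (2) to diagonal $W$ identifies the law of $\mu$. It is the mixture over $M$ of the laws in which the $\mu_i$ are independent differences of Poisson variables with means $u_+^2M_{ii}$ and $u_-^2M_{ii}$.

**Bounding $|\lambda|$.** The entries of $X_a$ have variance at most $2$, so $\mathbb E\,e^{\|X_a\|_F^2/4}\le2^{dw}$. Convexity gives $\mathbb E\exp(dw\,\mathrm{tr}M/(4\Lambda))\le2^{dw}$. Hence

$$\Pr[\mathrm{tr}M>8\gamma\Lambda]\le e^{-\gamma d}.$$

We have $u_+^2-u_-^2=\theta$, $u_+^2+u_-^2\le1$, and $e^{\pm\theta}-1\le\pm\theta+\theta^2$. In the Poisson description this gives

$$\mathbb E\big[e^{\theta\sum_i\mu_i}\,\big|\,M\big]\le e^{2\theta^2\mathrm{tr}M}.$$

Also $|\lambda|=\sum_i\mu_i$ and $\theta^2\Lambda=\min\{\Lambda,d^2\}\ge d$. Therefore

$$\Pr[\,|\lambda|>17\gamma\theta\Lambda\,]\le2e^{-\gamma d}.\tag{3}$$

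**Bounding $\lambda_d$.** If $\theta=1$, then $u_-=0$ and all weights are nonnegative. Thus $\lambda_d\ge0$ almost surely, and we set $L=0$.

Otherwise set $L=\lceil17\gamma d/\theta\rceil$, so that $dL\ge17\gamma\theta\Lambda$. Let $\beta=\log(u_+^2/u_-^2)\ge4\theta$. The Poisson description gives the exact identity

$$\mathbb E\,e^{-\beta\mu_1}=\mathbb E\exp\big(M_{11}[u_+^2(e^{-\beta}-1)+u_-^2(e^\beta-1)]\big)=1.\tag{4}$$

Let $\omega$ be a unit highest-weight vector of $\pi_\lambda$, let $\dot\pi_\lambda$ be the complexified Lie algebra action, and let $\xi$ be uniform on the unit sphere of $\mathbb C^d$. Schur's lemma and Jensen's inequality give

$$\mathbb E[e^{-\beta\mu_1}\mid\lambda]=\mathbb E_\xi\big\langle\omega,e^{-\beta\dot\pi_\lambda(\xi\xi^\dagger)}\omega\big\rangle\ge\mathbb E_\xi\,e^{-\beta\sum_i\lambda_i|\xi_i|^2}.$$

Suppose $\lambda_d<-L$ and $|\lambda|\le dL$. The average of $\lambda_1,\dots,\lambda_{d-1}$ is then at most $3|\lambda_d|$. The event $|\xi_d|^2\ge7/8$ has probability $8^{1-d}$, and on it the conditional mean of $-\sum_i\lambda_i|\xi_i|^2$ is at least $L/2$. By Jensen's inequality again,

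$$\mathbb E[e^{-\beta\mu_1}\mid\lambda]\ge8^{-d}e^{2\theta L}\ge e^{\gamma d}.$$

By (4), such $\lambda$ have total probability at most $e^{-\gamma d}$.

Call $\lambda$ *good* if $|\lambda|\le17\gamma\theta\Lambda$ and $\lambda_d\ge-L$. Together with (3), we have shown that $\lambda$ is good except with probability $3e^{-\gamma d}$. For good $\lambda$,

$$|\lambda|+dL\le35\gamma\theta\Lambda=35\gamma\min\{\Lambda,d\sqrt\Lambda\}.$$

**The protocol.** Let $\Pi_j$ project onto the good components of $\varpi_j$. For $i\le j$, conjugation by $\varpi_i(W)$ either fixes $\varpi_j(W')$ or maps it to $\varpi_j(WW'W^\dagger)$. Thus $\Pi_j$ commutes with $\varpi_i$, and so with $\Pi_i$.

Prepare the normalization of $\prod_j\Pi_j\Phi$. By a union bound for commuting projectors, its trace distance from $\Phi$ is at most $(3\sum_je^{-\gamma_jd})^{1/2}$. For $j=1,\dots,q$, do the following.

1. Measure $|\lambda|$ for the representation $\varpi_j$.
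2. Embed the irreducible factor coherently into $|\lambda|+dL_j$ qudits, keeping $\lambda$ and the multiplicity space as ancillas.
3. Apply $W_j$ to each qudit, and undo the embedding.

The state lies in the range of $\Pi_j$ at this stage. Steps 2 and 3 therefore implement $\varpi_j(W_j)$, up to the global phase $\det(W_j)^{L_j}$. This use of the determinant to reach negative weights also underlies [MSM19].

Step 1, with its outcome forgotten, acts as $\varpi_j(e^{i\phi}I)$ for an independent uniform $\phi$. A final position measurement thus has the stated law. With controlled queries, omit step 1 and let $|\lambda|$ coherently control how many qudits are acted on. ∎

## C Proof of Theorem 2.4

### C.1 The autonomous case

We use two statements proved in [HLS+26, Appendix C]. For $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, that work constructs reflections $R_x\in\mathsf U(d)$, a list-decoding task for $x$, and parameters $k$ and $\alpha\le1/2$ with $k/\alpha=\Theta(\mathsf K(d,\varepsilon))$. Write $R^\alpha=\frac{I+R}2+e^{-i\pi\alpha}\frac{I-R}2$. Then:

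- A constant number of independent $\varepsilon$-accurate shadows of $R_x^\alpha$, for rank-one requests, solve the task with probability $2/3$ (their Section C.3).
- For any $\alpha'\in(0,1]$, solving it with probability $2/3$ by $q$ reversible queries to $R_x^{\alpha'}$ requires $\alpha'q=\Omega(k)$ (their Sections C.1 and C.4).

Take $U=R_x^{\alpha/T}$, so that $U^T=R_x^\alpha$. With $\alpha'=\alpha/T$ we get $q=\Omega(Tk/\alpha)$. This proves part 1.

### C.2 An uncertainty relation for one gate

**Lemma C.1.** *Let $W\in\mathsf U(D)$ have Haar density $|P|^2$ with $P\in\mathcal P_n$. Let $\sigma_1,\dots,\sigma_D$ be the singular values of $\mathbb EW$, and put $\delta_i=(1-\sigma_i^2)^{1/2}$.*

1. *If $P\in\mathcal P_n^+$, then $\displaystyle\sum_i\frac{\sigma_i^2}{\delta_i^2}\le384\,\frac{(D^2+n)^2}{D^3}$.*
2. *In general, at least $D/2$ indices satisfy $\displaystyle\delta_i\ge\frac{D^2}{900(D^2+n)}$.*

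*Proof.* Multiplying $W$ by fixed unitaries, we may assume $\mathbb EW=\mathrm{diag}(\sigma_i)$. The generators of left translation are

$$E_{ij}=\sum_k\Big(W_{ik}\frac\partial{\partial W_{jk}}-W_{jk}^*\frac\partial{\partial W_{ik}^*}\Big).$$

They preserve each $\mathcal P_m$ and $\mathcal P_m^+$. They satisfy $E_{ij}^\dagger=E_{ji}$ and $[E_{ij},E_{kl}]=\delta_{jk}E_{il}-\delta_{il}E_{kj}$.

The matrix $\mathsf E=(E_{ij})$ is self-adjoint on columns of $D$ polynomials. It is positive semidefinite on columns from $\mathcal P_m^+$. Indeed, there it is the product of the matrix $(W_{ik})$ and its adjoint for the Fock inner product, so its eigenvalues are nonnegative.

We use a resolvent $\mathsf R=(R_{ij})$ of $\mathsf E$.

- For part 1, take $L=2(D+n/D)$ and $\mathsf R=(L+\mathsf E)^{-1}$, acting on polynomials in $W$.
- For part 2, take $L=100(D+n/D)$ and $\mathsf R=(\sqrt{-1}\,L+\mathsf E)^{-1}$, acting on polynomials in $W,W^*$.

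In both cases $\|\mathsf R\|\le1/L$.

*Commutation identities.* The following identities are of the type familiar from Yangians [Mol07]; we derive them directly. The operator $E_{ij}-e_{ji}$ commutes with $\mathsf E$. So any function $\mathsf S$ of $\mathsf E$ satisfies

$$[E_{ij},S_{kl}]=\delta_{jk}S_{il}-\delta_{il}S_{kj}.\tag{5}$$

Put $\tau=\sum_lR_{ll}$ and $\tau'=\sum_l(\mathsf R^\dagger\mathsf R)_{ll}$. By (5), they commute with all $E_{ij}$ and are scalar on each irreducible subspace. Moreover $\|\tau\|\le D/L\le1/2$ and $0\preceq\tau'\preceq D/L^2$.

For any operator $Q$ on polynomials,

$$[R_{pq},Q]=-\sum_{i,j}R_{pi}[E_{ij},Q]R_{jq}.\tag{6}$$

Call a column $u=(u_l)$ of operators a *vector operator* if $[E_{ij},u_l]=\delta_{jl}u_i$. Any column $w$ of $W$, acting by multiplication, is a vector operator. By (5), so is $\mathsf Rw$. For a vector operator, (6) gives

$$[R_{pq},u_l]=-(\mathsf Ru)_pR_{lq},\qquad\text{and hence}\qquad\sum_qu_qR_{pq}=(\mathsf Ru)_p(1+\tau).\tag{7}$$

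Sum the first identity over $p=q$ with $u=w$, and apply the second with $u=\mathsf Rw$. This gives $\tau w-w\tau=-\mathsf R^2w(1+\tau)$, that is,

$$w\tau=(1-\mathsf R^2)^{-1}(\tau+\mathsf R^2)w.$$

Substituting in the second identity of (7), with $u=w$, we obtain

$$\sum_q[w_q,R_{pq}]=(\mathsf Gw)_p,\qquad\mathsf G:=\mathsf R(1-\mathsf R^2)^{-1}(\tau+\mathsf R^2).\tag{8}$$

Finally, take $Q=(\mathsf R^\dagger)_{qp}$ in (6), use (5), and sum over $q$. The result is

$$\sum_q(R_{pq})^\dagger R_{pq}=\big((1+\tau)\mathsf R\mathsf R^\dagger-\tau'\mathsf R\big)_{pp}.\tag{9}$$

*The basic inequality.* Fix $i$. Let $w$ be column $i$ of $W$, let $\Theta=w-\sigma_ie_i$, and let $F_i=e_iP$. Then $\|\Theta P\|=\delta_i$. Taking the expectation of (8) in $P$, with $p=i$, gives

$$\sigma_i\langle F_i,\mathsf GF_i\rangle=\sum_q\langle P,\Theta_qR_{iq}P\rangle-\langle\mathsf R^\dagger F_i,\Theta P\rangle-\langle\mathsf G^\dagger F_i,\Theta P\rangle .$$

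The operator $\mathsf R$ is normal, and $\|(1-\mathsf R^2)^{-1}(\tau+\mathsf R^2)\|\le1$. By Cauchy–Schwarz,

$$\sigma_i\,|\langle F_i,\mathsf GF_i\rangle|\le\delta_i\Big(2\|\mathsf RF_i\|+\Big(\sum_q\|R_{iq}P\|^2\Big)^{1/2}\Big).\tag{10}$$

*Part 1.* Here $\mathsf R,\tau,\tau'$ are commuting positive operators. Put $\varrho_i=\langle F_i,\mathsf RF_i\rangle$. By (9), the right side of (10) is at most $4\delta_i\|\mathsf RF_i\|\le4\delta_i\sqrt{\varrho_i/L}$.

We have $\mathsf R\succeq1/L-\mathsf E/L^2$, and $\sum_iE_{ii}$ is the degree operator. On $\mathcal P_n^+$ this gives $\tau\succeq D/L-n/L^2\succeq D/(2L)$. Since $\mathsf G\succeq\tau\mathsf R$, the left side of (10) is at least $\sigma_iD\varrho_i/(2L)$. Combining the two bounds and using Jensen's inequality,

$$\frac{\sigma_i^2}{\delta_i^2}\le\frac{64L}{D^2\varrho_i}\le\frac{64L}{D^2}\big(L+\langle P,E_{ii}P\rangle\big).$$

The sum over $i$ is at most $64L(DL+n)/D^2\le96L^2/D$, as claimed.

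*Part 2.* By (9), the right side of (10) is at most $4\delta_i/L$. To bound the left side, we estimate $\tau$ on an irreducible subspace $\mathcal V\subseteq\mathcal P_n$.

This subspace embeds in a tensor product of at most $n$ copies of $\mathbb C^D$ and its dual. On such a product, $\mathsf E$ is a sum of positive operators $\sum_{i,j}e_{ij}\otimes e_{ij}$, minus a sum of swaps with the auxiliary copy of $\mathbb C^D$. The sum of swaps is a Jucys–Murphy element. Its eigenvalues are contents of boxes in diagrams with at most $D$ rows [OV96], so they exceed $-D$.

Add $D$ to both sums. This writes $\mathsf E$ as a difference of positive operators whose partial traces over the auxiliary factor add up to at most $n+2D^2$. Compressing to $\mathbb C^D\otimes\mathcal V$ shows that the trace norm of $\mathsf E$ there is at most $(n+2D^2)\dim\mathcal V$. Consequently, on $\mathcal P_n$,

$$\Big\|\tau-\frac D{\sqrt{-1}\,L}\Big\|\le\frac{n+2D^2}{L^2}\le\frac D{50L}.$$

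We also have $\|\mathsf G-\tau\mathsf R\|\le2/L^3$ and $\sum_i\langle F_i,\tau\mathsf RF_i\rangle=\langle P,\tau^2P\rangle$. So the numbers $|\langle F_i,\mathsf GF_i\rangle|$ sum to at least $0.9D^2/L^2$, and each is at most $1.1D/L^2$.

At least half of them are therefore at least $D/(2L^2)$. For these indices, (10) gives $1\le\sigma_i+\delta_i\le9L\delta_i/D$. ∎

We record how the lemma is used. Let $y_i$ be the left singular vectors of $\mathbb EW$. For fixed matrices $A,B$,

$$\mathbb E\|W^\dagger A-B\|_F^2\ge\|A\|_F^2-\|(\mathbb EW)^\dagger A\|_F^2=\sum_i\delta_i^2\|A^\dagger y_i\|^2.\tag{11}$$

Also $|\mathbb E\,\mathrm{tr}(W^\dagger A)|\le\sum_i\sigma_i\|A^\dagger y_i\|$. For $P\in\mathcal P_n^+$, Cauchy–Schwarz thus gives

$$|\mathbb E\,\mathrm{tr}(W^\dagger A)|\le20\,\frac{D^2+n}{D^{3/2}}\,\big(\mathbb E\|W^\dagger A-B\|_F^2\big)^{1/2}.\tag{12}$$

### C.3 A lower bound for linear sketches

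Let $W_1,\dots,W_T$ be independent Haar-random elements of $\mathsf U(D)$. Write $W_{t,s}=W_t\cdots W_{s+1}$ and $V_t=W_{t,0}$. For a protocol, let $\nu=(n_1,\dots,n_T)$ be the random vector of its query counts.

**Definition C.2.** A *$\Delta$-sketch* is a protocol that outputs matrices $\widehat V_1,\dots,\widehat V_T$ with the following property. For each $t$ there is a constant $c_t\in\mathbb C$ such that $Z_t=V_t^\dagger\widehat V_t$ satisfies

$$\mathbb E\|Z_t-c_tI\|_F^2\le\Delta,\qquad\mathbb E\,\big|\,\mathbb E[\mathrm{Re}\,\mathrm{tr}Z_t\mid\nu]-D\,\big|\le\frac D{10}.\tag{13}$$

**Proposition C.3.** *A forward-only $\Delta$-sketch with $K$ queries satisfies*

$$D^2+\frac KT=\Omega\Big(\frac{D^{5/2}\log T}{\sqrt\Delta}\Big).\tag{14}$$

*So does a reversible $\Delta$-sketch, provided that all $c_t=1$ and $\Delta\le D/100$.*

*Proof.* Let $S=\{1,\dots,\lceil T/2\rceil\}$ and $\ell_s=\sum_{t\ge s}k_{st}$. Then $\ell_1\ge\log T$, and $\ell_1/2\le\ell_s\le\ell_1$ for $s\in S$. Call $s$ *light* if $n_s\le n:=\lfloor4K/T\rfloor$. In every run, at least half of $S$ is light.

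Put $\Xi_s=\sum_{t=1}^Tk_{st}(Z_t-c_tI)$. By (1),

$$\sum_s\mathbb E\|\Xi_s\|_F^2\le\pi^2T\Delta.\tag{15}$$

Let $\mathcal F_s$ denote the transcript together with all gates other than $W_s$. It determines $V_{s-1}$, every $Z_t$ with $t<s$, and

$$A_s=\sum_{t\ge s}k_{st}\,W_{t,s}^\dagger\widehat V_tV_{s-1}^\dagger .$$

For $t\ge s$ we have $V_t=W_{t,s}W_sV_{s-1}$. Hence

$$W_s^\dagger A_s=V_{s-1}\Big(\sum_{t\ge s}k_{st}Z_t\Big)V_{s-1}^\dagger,\qquad W_s^\dagger A_s-B_s=V_{s-1}\Xi_sV_{s-1}^\dagger,\tag{16}$$

where $B_s$ is also determined by $\mathcal F_s$. By Fact A.1, if $s$ is light then Lemma C.1 applies to $W_s$ conditionally on $\mathcal F_s$.

*Forward-only case.* Define

$$\Sigma=\mathbb E\sum_{s\in S\text{ light}}\mathrm{Re}\,\mathrm{tr}(W_s^\dagger A_s).$$

Condition on $\nu$ and use (13) and (16). This gives

$$\Sigma\ge\frac{|S|}2\cdot\frac{\ell_1}2\,D-|S|\,\ell_1\frac D{10}\ge\frac{TD\log T}{14}.$$

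Condition the $s$-th term on $\mathcal F_s$ instead, and use (12), (16), and (15). This gives

$$\Sigma\le20\,\frac{D^2+n}{D^{3/2}}\sum_s\big(\mathbb E\|\Xi_s\|_F^2\big)^{1/2}\le20\pi\,\frac{D^2+n}{D^{3/2}}\,T\sqrt\Delta .$$

The two bounds imply (14).

*Reversible case.* Since $c_t=1$, (16) gives $\mathbb E\|A_s-\ell_sW_s\|_F^2\le\ell_s^2\Delta$. Choose $s\in S$ uniformly. It is light with probability at least $1/2$. By Markov's inequality, each of the bounds

$$\mathbb E\big[\|\Xi_s\|_F^2\,\big|\,\mathcal F_s\big]\le100\Delta,\qquad\mathbb E\big[\|A_s-\ell_sW_s\|_F^2\,\big|\,\mathcal F_s\big]\le5\ell_s^2\Delta$$

fails with probability at most $1/5$. Fix $s$ and a value of $\mathcal F_s$ for which $s$ is light and both bounds hold.

The second bound gives $\sum_i(\|A_s^\dagger y_i\|-\ell_s)^2\le5\ell_s^2\Delta$. So at most $20\Delta\le D/4$ indices have $\|A_s^\dagger y_i\|<\ell_s/2$. By (11) and Lemma C.1(2),

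$$100\Delta\ge\frac D4\cdot\frac{\ell_s^2}4\Big(\frac{D^2}{900(D^2+n)}\Big)^2,$$

which again implies (14). ∎

### C.4 Converting shadows into linear sketches

Let $\mathcal A$ solve the driven problem with $K$ queries, for $s=0$ and rank-one requests. Put $D=d-2$ and write $\mathbb C^d=\mathrm{span}(f_0,f_1)\oplus\mathbb C^D$. A possibly controlled query to $I_2\oplus W_t$ costs one controlled query to $W_t$. Both conversions below preserve forward-only access.

**Lemma C.4 (Moderate precision).** *Suppose $\omega:=20\max\{\varepsilon,D^{-1/2}\}\le1/4$. For every integer $m\ge1$ there is a $(4\omega^2D^2/m)$-sketch with $O(mK)$ queries.*

The entries of $V_t$ may be much smaller than $\varepsilon$, so $\mathcal A$ could round them to zero. We prevent this with a random shift, a device also used for unbiased phase estimation [vACGN23].

*Proof.* Amplify $\mathcal A$ to failure probability $1/100$. Draw independent Haar-random $G_0,\dots,G_T\in\mathsf U(d)$, and run $\mathcal A$ on

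$$U_t=G_t(I_2\oplus W_t)G_{t-1}^\dagger .$$

To estimate the entry $z=(V_t)_{jk}$, draw $\kappa$ uniformly from $[\frac12-\omega,\frac12+\omega]$ and put

$$\alpha=\frac{f_0+e_k}{\sqrt2},\qquad\beta=\frac{\kappa f_0+\sqrt{1-\kappa^2}\,f_1+e_j}{\sqrt2}.$$

Request the interval $(0,t)$, the input $G_0\alpha$, and the projector onto $G_t\beta$. The true value is $|\kappa+z|^2/4$. Let $\varsigma=1$ if the prediction exceeds $1/16$, and $\varsigma=-1$ otherwise. Set $(\widehat V_t)_{jk}=2\omega\varsigma$. Then $\|Z_t\|_F^2=4\omega^2D^2$.

*The response depends only on the true value.* For fixed $(W_t)$ and $\kappa$, the matrices $G_0,U_1,\dots,U_T$ are independent and Haar distributed. The run of $\mathcal A$ is therefore independent of $(W,\kappa,G_0)$. Moreover

$$G_t\beta=U_{t,0}\,G_0(I_2\oplus V_t)^\dagger\beta .$$

The joint law of the projectors onto $G_0\alpha$ and $G_0(I_2\oplus V_t)^\dagger\beta$ depends only on the overlap $|\kappa+z|/2$. It follows that $\nu$ is independent of $(W,\kappa)$ and that, for each fixed $t$,

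$$\mathbb E[\varsigma\mid W,\kappa,\nu]=\varphi_\nu(|\kappa+z|)$$

for some function $\varphi_\nu:[0,2]\to[-1,1]$.

Since $\omega\ge20\varepsilon$, the accuracy of $\mathcal A$ gives $\mathbb E_\nu\varphi_\nu(q)\ge0.98$ for $q\ge(1+\omega)/2$, and $\mathbb E_\nu\varphi_\nu(q)\le-0.98$ for $q\le(1-\omega)/2$.

*The averaged response is almost linear.* Write $z=x+iy$ and

$$\chi_\nu(z)=\mathbb E[2\omega\varsigma\mid W,\nu]=\int_{1/2-\omega}^{1/2+\omega}\varphi_\nu(|\kappa+z|)\,d\kappa .$$

Then

$$\chi_\nu(x+iy)-\chi_\nu(-x+iy)=\int_{-x}^x\Big[\varphi_\nu\big(|\tfrac12+\omega+u+iy|\big)-\varphi_\nu\big(|\tfrac12-\omega+u+iy|\big)\Big]du=:4x\,g_\nu(z).$$

Here $|g_\nu|\le1$, and $\mathbb E_\nu g_\nu(z)\ge0.98$ whenever $|z|\le\omega/2$.

An entry of a Haar unitary has a rotation-invariant law, with $\mathbb E|z|^2=1/D$ and $\mathbb E|z|^4\le2/D^2$. Symmetrizing in $x$ and summing over the entries gives

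$$\mathbb E[\mathrm{Re}\,\mathrm{tr}Z_t\mid\nu]=2D^2\,\mathbb E_z[x^2g_\nu(z)]\le D .$$

The expected shortfall from $D$ is at most

$$0.02D+2D^2\,\mathbb E\big[|z|^2\,\mathbf 1_{|z|>\omega/2}\big]\le0.02D+\frac{16}{\omega^2}\le\frac D{10}.$$

This is the second condition in (13).

*Averaging.* Randomize once more. Apply the procedure to $G_t'W_tG_{t-1}'^\dagger$, with independent Haar-random $G_t'\in\mathsf U(D)$, and replace its output $\widehat V_t$ by $G_t'^\dagger\widehat V_tG_0'$.

The law of $((Z_t)_t,\nu)$ is now the same for every value of $(W_t)$, and it is invariant under conjugation. Thus $\mathbb EZ_t=c_tI$ for some $c_t$, and independent runs give independent copies of $((Z_t)_t,\nu)$.

Average the outputs of $m$ runs. The variance is at most $4\omega^2D^2/m$. The second condition in (13) persists, by the triangle inequality and conditional Jensen. ∎

**Lemma C.5 (High precision).** *Suppose $\varepsilon\le1/(240\sqrt d)$, and put $N=d^{3/2}T\log T/\varepsilon$. For every $M\ge2$ there is a $(576D^2\varepsilon^2)$-sketch with all $c_t=1$ that makes $O((K+N/M)\log M)$ queries.*

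*Proof.* We guard against rare large errors with a ladder of coarser estimates, as in robust phase estimation [KLY15].

Work with the gates $I_2\oplus W_t$. Use the input $(f_0+e_k)/\sqrt2$ and the projectors onto $(\zeta f_0+e_j)/\sqrt2$ for $\zeta\in\{\pm1,\pm i\}$. The four true values are $|\bar\zeta+z|^2/4$, where $z=(V_t)_{jk}$. Their differences give $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. So four predictions of accuracy $\varepsilon'$ place $z$ in a known disc of radius $4\varepsilon'$.

At level $0$, use $\mathcal A$, with accuracy $\varepsilon^{(0)}=\varepsilon$. At level $l\ge1$, use Theorem 2.3(2) with accuracy $\varepsilon^{(l)}=2^lM\varepsilon$. Stop at the first level with $\varepsilon^{(l)}\ge1$, where the disc centered at $0$ is always correct and needs no queries.

Amplify level $l$ so that its disc misses $z$ with probability at most $8^{-l}M^{-2}$. The total number of queries is

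$$O\Big(K\log M+\sum_{l\ge1}\frac{(l+\log M)N}{2^lM}\Big)=O\big((K+N/M)\log M\big).$$

Intersect the discs from coarse to fine, and output a point of the last nonempty intersection. If no level fails, the error is at most $8\varepsilon$. If $l$ is the coarsest failing level, it is at most $8\varepsilon^{(l+1)}$. The mean squared error of each entry is therefore at most

$$64\varepsilon^2\Big(1+\sum_{l\ge0}8^{-l}4^{l+1}\Big)=576\varepsilon^2 .$$

This gives $\Delta=576D^2\varepsilon^2\le D/100$. Finally, $\mathbb E|\mathrm{tr}Z_t-D|\le\sqrt{D\Delta}\le D/10$. ∎

### C.5 Completing the proof

Let $\mathcal A$ be forward-only, and let $c_0\le1/240$ be a sufficiently small constant.

Suppose first that $\varepsilon\le c_0/\sqrt d$. Combine Lemma C.5 with (14). For small $c_0$, the term $D^2$ in (14) is at most half of the right side. Hence

$$(K+N/M)\log M=\Omega(N),$$

with an implied constant independent of $M$. Taking $M$ to be a large constant gives

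$$K=\Omega\big(d^{3/2}T\log T/\varepsilon\big).\tag{17}$$

Now suppose that $c_0/\sqrt d<\varepsilon\le\varepsilon_0$. Then $\omega=\Theta(\varepsilon)$, and $\omega\le1/4$ for suitable $d_0$ and $\varepsilon_0$. Lemma C.4 and (14) give constants $C,c>0$ such that, for every integer $m\ge1$,

$$1+\frac{CmK}{TD^2}\ge q\sqrt m,\qquad q:=\frac{c\log T}{\omega\sqrt D}.$$

Take $m=\lceil4/q^2\rceil$. Then

$$\frac{CK}{TD^2}\ge\frac q{2\sqrt m}\ge\frac{\min\{q,q^2\}}6 .$$

In both cases $K=\Omega(T\,\mathsf K(d,\varepsilon/\log T))$. This proves part 2. ∎

## D Proof of Theorem 2.5

**Part 1.** The sketch of Lemma C.5 has all $c_t=1$ and $\Delta\le D/100$. Proposition C.3 therefore applies when $\mathcal A$ is reversible, and the derivation of (17) is unchanged.

**Part 2.** Use the dyadic tree of Section 4.1.3, with $v=1/h$. Draw the root classically and sample the other checkpoints one at a time. Given the classical matrix $X=Y_{p(a)}$ and the propagator $W=U_{a,p(a)}$, we must sample $WX+\sqrt v\,G$. We use Jordan's gradient method [Jor05], which was applied to tomography in [vACGN23].

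Prepare the square root of the density of $\sqrt v\,G$ as a wavefunction. It remains to translate it by $WX$ and measure the position. In the Fourier basis, the translation is multiplication by

$$\exp\big(-i\,\mathrm{Re}\,\mathrm{tr}(Q^\dagger WX)\big),$$

where the Fourier variable $Q$ has independent complex Gaussian entries of variance $1/v$.

Let $\Gamma=Cdw/\sqrt v$ for a large constant $C$. By Gaussian tail bounds, $\|Q\|_F\|X\|_F\le\Gamma$ except with probability $e^{-10d}$ under the ideal law.

For such $Q$, the number $\mathrm{tr}(Q^\dagger WX)/\Gamma$ is a matrix element of $W\otimes I$ between known vectors of norm at most $1$. Its real part, viewed as a diagonal operator in $Q$, thus has a block encoding that uses $O(1)$ controlled queries to $W$ and $W^\dagger$.

Evolution under a block-encoded Hamiltonian for time $\Gamma$ can be implemented to error $\eta$ with $O(\Gamma+\log(1/\eta))$ uses of the encoding [GSLW19]. Taking $\eta=e^{-5d}$ costs $O(dw\sqrt h)$ queries to $W^{\pm1}$.

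The total variation errors of the $T\le2^d$ steps sum to less than $1/10$. The lengths $a-p(a)$ sum to at most $Th$. So we obtain the checkpoints with

$$O(dw\,Th^{3/2})=O\big(d\,T\log^{3/2}T/\varepsilon_{\mathscr B}^2\big)$$

queries, and Lemma 4.3 supplies the predictions. ∎
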